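# A Critical Prandtl Number for the Lagrange Multiplier Rule in Boundary Control of the 2-D Stationary Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

Lee and Imanuvilov obtained Lagrange multipliers for the 2-D stationary Boussinesq equations, for data of any size, by using a heat source in the whole domain as one of the controls. We ask how much of their result survives when the only control is an unconstrained boundary heat flux. The container has an analytic boundary of positive curvature, and the heated arc contains its lowest point and stays away from the points with vertical tangent. If the Prandtl number exceeds $4/5$ and the body force is Hölder continuous near the lowest point, then every optimal solution has Lagrange multipliers. For every Prandtl number below $4/5$ we construct data, including a prescribed body force and heat source, whose unique global minimizer has none. The value $4/5$ itself is left open.

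## 1. INTRODUCTION

We study the control of a steady convective flow by the heat flux through part of the wall. The state equations are

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u=-\nabla p+\alpha T\mathbf g+\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }\Omega,\tag{1.1}$$

$$-\kappa\Delta T+\mathbf u\cdot\nabla T=Q\qquad\text{in }\Omega,\tag{1.2}$$

$$\mathbf u=\mathbf 0\text{ on }\partial\Omega,\qquad T=h\text{ on }\Gamma_D,\qquad \partial T/\partial\mathbf n=g\text{ on }\Gamma_N.\tag{1.3}$$

Here $\nu,\kappa>0$, $\alpha\neq0$, and $\mathbf g$ is the unit vector of gravity. The Prandtl number is $\Pr=\nu/\kappa$. Throughout, $\Omega\subset\mathbb R^2$ is a bounded convex domain whose boundary is real analytic and has positive curvature. The set $\Gamma_N=\partial\Omega\setminus\Gamma_D$ is an open arc containing the lowest point $\mathbf x_0$, and the tangent is nowhere vertical on $\overline{\Gamma_N}$.

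The data $\mathbf f\in\mathbf L^2(\Omega)$, $Q,T_d\in L^2(\Omega)$, $h\in H^1(\Gamma_D)$, and $\delta>0$ are fixed. The control $g$ ranges over $L^2(\Gamma_N)$, and the cost is one of

$$\mathcal J_1=\frac12\int_\Omega|\nabla\times\mathbf u|^2+\frac\delta2\int_{\Gamma_N}g^2,\qquad 
\mathcal J_2=\frac12\int_\Omega|T-T_d|^2+\frac\delta2\int_{\Gamma_N}g^2 .\tag{1.4}$$

As in [12], an *optimal solution* is a local minimizer among the solutions $(\mathbf u,T,p,g)\in\mathbf H^1_0\times H^1\times L^2_0\times L^2(\Gamma_N)$ of (1.1)–(1.3). *Lagrange multipliers* for an optimal solution $(\hat{\mathbf u},\hat T,\hat p,\hat g)$ are functions $(\boldsymbol\xi,\Phi,\sigma)\in\mathbf H^1_0\times H^1\times L^2_0$ satisfying, in the weak sense,

$$\begin{gathered}
-\nu\Delta\boldsymbol\xi-(\hat{\mathbf u}\cdot\nabla)\boldsymbol\xi+(\nabla\hat{\mathbf u})^T\boldsymbol\xi+\Phi\nabla\hat T+\mathbf F_1=\nabla\sigma,\qquad\nabla\cdot\boldsymbol\xi=0,\\
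-\kappa\Delta\Phi-\hat{\mathbf u}\cdot\nabla\Phi-\alpha\,\boldsymbol\xi\cdot\mathbf g+F_2=0,\\
\Phi=0\text{ on }\Gamma_D,\qquad\partial\Phi/\partial\mathbf n=0\ \text{ and }\ \delta\hat g=\kappa\Phi\text{ on }\Gamma_N .
\end{gathered}\tag{1.5}$$

The pair $(\mathbf F_1,F_2)$ is $(\mathbf{curl}^2\hat{\mathbf u},0)$ for $\mathcal J_1$ and $(\mathbf 0,\hat T-T_d)$ for $\mathcal J_2$.

Lee and Imanuvilov [12, Theorem 4.1] derived such a system for all data when $Q$ is also a control. We show that $Q$ is not needed as a control when $\Pr>4/5$, provided $\mathbf f$ is Hölder continuous near $\mathbf x_0$ (Theorem 3.1). We then show by example that $4/5$ cannot be lowered, for any of the domains and arcs above (Theorem 4.1). The example uses nonzero prescribed $\mathbf f$ and $Q$. We do not decide the case $\Pr=4/5$.

Boundary control of stationary convection has been studied by Abergel and Casas [1], Alekseev [3], Lee and Imanuvilov [13], and Rueda-Gómez and Villamizar-Roa [19], among others. In the results known to us, the multiplier of the cost functional is either allowed to vanish or shown to be nonzero under a smallness, nonsingularity, or genericity hypothesis. We know of no earlier result in which the validity of (1.5) for large data depends on the Prandtl number. Our approach comes from geometric control theory. There, abnormal minimizers are excluded by the index of a second variation [2], and the basic examples of such minimizers are rigid curves [16]. Other borrowed tools are credited where they are used.

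Section 2 introduces the second variation and computes it on thermal boundary layers; the number $4/5$ appears there. Section 3 proves the existence of multipliers, and Section 4 constructs the example.

### 1.1. *Notation*

Choose the $x_2$-axis upward and write $\alpha\mathbf g=\alpha'\mathbf e_2$. Measuring $\mathbf u$ in units of $\kappa$ and $T$ in units of $\nu\kappa/\alpha'$ turns (1.1)–(1.2) into

$$-\Delta\mathbf u+\lambda(\mathbf u\cdot\nabla)\mathbf u+\nabla p=T\mathbf e_2+\mathbf f,\qquad-\Delta T+\mathbf u\cdot\nabla T=Q,\qquad\lambda=1/\Pr .$$

The functionals keep their form up to a positive factor and a change of $\delta$. We use these units from now on.

We write $\|\cdot\|$ for the $L^2$ norm, $H^1_D=\{\theta\in H^1(\Omega):\theta|_{\Gamma_D}=0\}$, $\eta^\perp=(-\eta_2,\eta_1)$, and $\{a,b\}=\nabla^\perp a\cdot\nabla b$. The notation $A\lesssim B$ means $A\le CB$.

Let $y$ be the distance to $\partial\Omega$, and let $s$ be counterclockwise arc length from $\mathbf x_0$. Near the boundary, $(s,y)$ are positively oriented coordinates. Let $(n_1,n_2)=-\mathbf n$ be the *inner* normal, and let $c_0>0$ be the curvature at $\mathbf x_0$. Then $n_2>0$ on $\overline{\Gamma_N}$, $n_1=-c_0s+O(s^2)$, and

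$$\partial_1=(n_2+O(y))\partial_s+n_1\partial_y,\qquad\Delta=\Delta_0+O(y)\partial_s^2+O(1)\nabla,\qquad\Delta_0=\partial_s^2+\partial_y^2 .\tag{1.6}$$

## 2. ABNORMAL MULTIPLIERS AND THE SECOND VARIATION

### 2.1. *A Second-Order Necessary Condition*

Fix a solution $(\hat{\mathbf u},\hat T)$ of the state equations. Write any other as $(\hat{\mathbf u}+\mathbf u,\hat T+\theta)$, where $\mathbf u=\nabla^\perp\psi$ and $z=(\psi,\theta)\in H^2_0\times H^1_D$. Then

$$Lz=(\lambda\{\psi,\Delta\psi\},\,-\{\psi,\theta\})\qquad\text{in }\Omega,\tag{2.1}$$

where

$$Lz=\big(\Delta^2\psi+\partial_1\theta-\lambda\operatorname{curl}\operatorname{div}(\hat{\mathbf u}\otimes\mathbf u+\mathbf u\otimes\hat{\mathbf u}),\ -\Delta\theta+\hat{\mathbf u}\cdot\nabla\theta+\mathbf u\cdot\nabla\hat T\big).$$

Put $\mathcal K=\{z\in H_0^2\times H^1_D:Lz=0\text{ in }\Omega\}$.

An *abnormal multiplier* is a nonzero pair $(\zeta,\Phi)\in H^2_0\times H^1_D$ annihilating the range of the linearized constraints, with the control included among the variables. Let $\boldsymbol\xi=\nabla^\perp\zeta$, with symmetric gradient $e(\boldsymbol\xi)$. The condition says that

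$$\begin{gathered}\Delta^2\zeta=\{\Phi,\hat T\}-2\lambda\operatorname{curl}(e(\boldsymbol\xi)\hat{\mathbf u}),\qquad-\Delta\Phi-\hat{\mathbf u}\cdot\nabla\Phi=\partial_1\zeta,\\ \Phi=0\text{ on }\partial\Omega,\qquad\partial\Phi/\partial\mathbf n=0\text{ on }\Gamma_N .\end{gathered}\tag{2.2}$$

Its second variation is the quadratic form

$$H(z)=-\int_\Omega\theta\,\mathbf u\cdot\nabla\Phi-\lambda\int_\Omega\mathbf u\cdot(\mathbf u\cdot\nabla)\boldsymbol\xi=-\int_\Omega\theta\{\psi,\Phi\}-\lambda\int_\Omega\zeta\{\psi,\Delta\psi\}.\tag{2.3}$$

Testing (2.1) with $(\zeta,\Phi)$ shows that $H(z)=0$ for every solution of (2.1).

**LEMMA 2.1.** *If an optimal solution has no Lagrange multipliers, then it has an abnormal multiplier for which $H$ has finite negative index on $\{z\in\mathcal K:\theta\in H^2\}$.*

*Proof.* We use the following theorem [2, Theorem 20.3]. Let $F$ be a smooth map from a neighborhood of $0$ in a Hilbert space into $\mathbb R^n$, with $F'(0)$ of corank $m$. If $\ell F''(0)$ has negative index at least $m$ on $\ker F'(0)$ for every nonzero covector $\ell$ annihilating the range of $F'(0)$, then $F$ is locally open at $0$.

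In the variable $X=(\psi,\theta,g-\hat g)$, the weak form of the constraints is $\mathcal LX+\mathcal B(X,X)=0$. In the state variables, $\mathcal L$ is a compact perturbation of an isomorphism. Its range is therefore closed and of finite codimension. Since there are no Lagrange multipliers, $\mathcal J'$ does not vanish on $\ker\mathcal L$.

Let $\Pi$ project along the range of $\mathcal L$ onto a complement. The equation $(I-\Pi)(\mathcal LX+\mathcal B(X,X))=0$ defines, near $0$, a manifold with tangent space $\ker\mathcal L$. On it, the map $F=(\mathcal J,\Pi\mathcal B(X,X))$ is not locally open at $0$, by optimality. The nonzero covectors annihilating the range of $F'(0)$ are exactly the abnormal multipliers, and the associated Hessians are $2H$. Hence one of these forms has finite negative index on $\ker\mathcal L\cap\ker\mathcal J'$, and so on $\ker\mathcal L$. ∎

### 2.2. *The Second Variation on a Boundary Layer*

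Let $v$ be a real bounded harmonic function in the half-plane $y>0$. Assume that its trace is a Schwartz function of $L^2$ norm one, with compact spectrum not containing $0$. By Plancherel's theorem, $\int v^2\,ds=\int e^{-2ky}\,d\mathfrak m_v(k)$ for a probability measure $\mathfrak m_v$ on the absolute frequencies. Put

$$\psi_v=y^2v,\qquad\theta_v=8(n_2v_s-n_1v_y).$$

For a constant unit vector $(n_1,n_2)$ these functions satisfy

$$\Delta_0\theta_v=0,\qquad \Delta_0^2\psi_v+(n_2\partial_s+n_1\partial_y)\theta_v=0.$$

Since $\Delta_0\psi_v=2v+4yv_y$, differentiation gives

$$\partial_s\psi_v\,\partial_y\Delta_0\psi_v-\partial_y\psi_v\,\partial_s\Delta_0\psi_v=-\partial_s\mathcal Q_v,$$

$$\mathcal Q_v=2yv^2+8y^2vv_y+2y^3|\nabla v|^2-12y^2\partial_s^{-1}(v_sv_y).$$

If $v=\operatorname{Re}F$ with $F$ holomorphic, then $v_sv_y=-\frac12\operatorname{Im}F'^2$ has spectrum away from $0$. Thus the last term is well defined and has integral zero in $s$. The flat version of (2.3) is

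$$H_0(v)=-\iint\Big[\theta_v(\partial_s\psi_v\,\Phi_y-\partial_y\psi_v\,\Phi_s)+\lambda\,\zeta_s\mathcal Q_v\Big]\,ds\,dy.\tag{2.4}$$

The next lemma evaluates the contribution of a term $\zeta_j(s)y^j$ of $\zeta$ when $\Phi_{yy}\approx-\partial_1\zeta$.

**LEMMA 2.2.** *Let $j\in\{2,3\}$, and let $n_1,n_2,\zeta_j,\zeta_j'$ be constants with $n_2=1$ or $\zeta'_j=0$. In (2.4) substitute*

$$\zeta_s=\zeta_j'y^j,\qquad\Phi_s=0,\qquad\Phi_y=-n_1\zeta_jy^j-\frac{\zeta_j'}{j+1}y^{j+1}.$$

*Then*

$$H_0(v)=\gamma_j\int k^{-j-1}\Big(n_1n_2\zeta_j+\beta_j\frac{\zeta_j'}k\Big)d\mathfrak m_v(k),$$

*where $\gamma_2=6$, $\gamma_3=15$, and*

$$\beta_2=\frac56-\frac{3\lambda}8,\qquad\beta_3=\frac34-\frac{3\lambda}5 .\tag{2.5}$$

*Proof.* Put $I_j=\int_0^\infty y^je^{-2ky}dy=j!/(2k)^{j+1}$. By Plancherel's theorem,

$$\iint y^j\theta_v\partial_s\psi_v=8n_2\int k^2I_{j+2}\,d\mathfrak m_v,$$

$$\iint y^j\mathcal Q_v=\int(2I_{j+1}-8kI_{j+2}+4k^2I_{j+3})\,d\mathfrak m_v=\frac{2j(j+1)}{j+2}\int kI_{j+2}\,d\mathfrak m_v .$$

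The formula follows, with $\gamma_jk^{-j-1}=8k^2I_{j+2}$ and $\beta_j=\frac{j+3}{2(j+1)}-\lambda\frac{j(j+1)}{4(j+2)}$. ∎

We always have $\beta_2>\beta_3$, and $\beta_3$ has the sign of $\Pr-4/5$.

## 3. THE EXISTENCE OF LAGRANGE MULTIPLIERS

**THEOREM 3.1.** *Let $\Pr>4/5$, and let $\mathbf f$ be Hölder continuous in a neighborhood of $\mathbf x_0$ in $\overline\Omega$. Then every optimal solution for $\mathcal J_1$ or $\mathcal J_2$ has Lagrange multipliers.*

Suppose the contrary, and let $(\zeta,\Phi)$ be given by Lemma 2.1. We shall show that $(\zeta,\Phi)=0$.

### 3.1. *The Multiplier Near the Lowest Point*

By [12, Proposition 2.3], $\hat{\mathbf u}\in\mathbf H^2$ and $\hat T\in H^a$ for all $a<3/2$. In particular $\hat T\in W^{1,3}\subset C^{1/3}$. Since $\Phi$ vanishes on all of $\partial\Omega$, elliptic regularity gives $\Phi\in W^{2,q}$ for all $q<\infty$, and $\zeta\in H^4$. Thus $\nabla\Phi$ and $\nabla^2\zeta$ are bounded.

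In $2\operatorname{curl}(e(\boldsymbol\xi)\hat{\mathbf u})$, the terms in which $\hat{\mathbf u}$ is not differentiated add up to $\hat{\mathbf u}\cdot\nabla\Delta\zeta$. Hence $\varpi=\Delta\zeta$ satisfies

$$|\Delta\varpi|\lesssim|\hat{\mathbf u}||\nabla\varpi|+|\nabla\hat{\mathbf u}||e(\boldsymbol\xi)|+|\nabla\hat T||\nabla\Phi|.\tag{3.1}$$

Near $\mathbf x_0$ we have $\hat{\mathbf u}\in C^{2,\vartheta}$ for some $\vartheta\in(0,1/3)$, and $|\hat{\mathbf u}|+|\nabla\Phi|\lesssim y$. Interior $H^2$ estimates bound the $L^q$ averages of $y\nabla\hat T$ over discs of radius $y/2$. It follows that $\zeta\in W^{4,q}$ for all $q<\infty$, and $\Phi\in C^{4,\vartheta}$, near $\mathbf x_0$. By (2.2), $\Phi=\Phi_y=\Phi_{yy}=0$ on the boundary there.

Put $r=|(s,y)|$ and $S=|s|+y^{1/2}$.

**LEMMA 3.2.** *Either $\zeta$ and $\Phi$ vanish to infinite order at $\mathbf x_0$, or there are an integer $\mu\ge4$ and a nonzero polynomial*

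$$\zeta^*=As^{\mu-4}y^2+Bs^{\mu-6}y^3\qquad(B=0\text{ if }\mu<6)$$

*such that, as $S\to0$,*

$$\begin{gathered}\nabla^2\zeta=O(S^{\mu-4}),\qquad\zeta_s=\zeta_s^*+o(S^{\mu-1}),\\ \Phi_{yy}=-\zeta^*_s+c_0s\zeta^*_y+o(S^{\mu-1}),\qquad\Phi_s=o(S^{\mu+1}).\end{gathered}\tag{3.2}$$

*Proof.* Write $\mathcal O(r^a)$ for a function whose norm on the half-annulus of radii $r$ and $2r$, rescaled to unit size, is $O(r^a)$. We use $W^{4,q}$, with $q$ large, for $\zeta$, and $C^{4,\vartheta}$ for $\Phi$. For the right sides of their equations we use $L^q$ and $C^{2,\vartheta}$. Vanishing to infinite order is meant in these norms.

We need the following case of the asymptotic theory of [11, 14]. Consider $\Delta_0^ju=F$ in a half-disc, $j=1,2$, with $u\in H^j$ and zero Dirichlet data on $y=0$. If $a>2$ is not an integer and $F$ is a polynomial plus $\mathcal O(r^{a-2j})$, then $u$ is a polynomial plus $\mathcal O(r^a)$.

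Suppose that $\zeta=\mathcal O(r^m)$ and $\Phi=\mathcal O(r^{m+1})$, as is true for $m=2$. The terms containing $\hat{\mathbf u}$ or $\hat T$ are $\mathcal O(r^{m-2})$ in the first equation of (2.2), and $\mathcal O(r^{m+1})$ in the second. By (1.6) and the result just quoted,

$$\zeta=P_m+\mathcal O(r^{m+3/4}),\qquad\Phi=\tilde P_{m+1}+\mathcal O(r^{m+7/4}).$$

Here the polynomials are homogeneous, $\Delta_0^2P_m=0$, and $\Delta_0\tilde P_{m+1}=-\partial_sP_m$. Inserting these expansions in the equations and repeating the argument, we get

$$\zeta=P+R,\qquad\Phi=\tilde P+\tilde R,\qquad R=\mathcal O(r^{m+7/4}),\qquad\tilde R=\mathcal O(r^{m+11/4}).$$

The polynomial $P$ has degree at most $m+1$ and is divisible by $y^2$. The polynomial $\tilde P$ has degree at most $m+2$ and is divisible by $y^3$.

If $P_m=0$, then $\tilde P_{m+1}$ is harmonic with zero Cauchy data. It therefore vanishes, and we may increase $m$. If this continues indefinitely, the first alternative holds.

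Suppose $P_m\ne0$. Being biharmonic, $P_m$ is not divisible by $y^4$. Give $s^iy^j$ the weight $i+2j$. The part $\zeta^*$ of $P$ of lowest weight $\mu$ then has the stated form, and $\mu\in\{m+2,m+3\}$. Taylor's formula in $y$ gives

$$|R_s|+|\tilde R_{ss}|\lesssim y^2r^{m-5/4}=o(S^{\mu-1}),\qquad|R_y|+|\tilde R_{yy}|\lesssim yr^{m-1/4}=o(S^{\mu-2}),$$

$$|\tilde R_s|\lesssim y^3r^{m-5/4}=o(S^{\mu+1}),\qquad\tilde R_y=o(S^\mu),\qquad\nabla^2R=o(S^{\mu-4}).$$

This proves the assertions about $\zeta$. The equation for $\Phi$ becomes

$$\Phi_{yy}=-\zeta_s^*+c_0s\zeta_y^*+o(S^{\mu-1})+O(|\Phi_{ss}|+|\nabla\Phi|).$$

If the lowest weight $w$ in $\tilde P$ were at most $\mu+2$, the left side would contain a nonzero polynomial of weight $w-4$, while all other terms would be $o(S^{w-4})$. So all weights in $\tilde P$ are at least $\mu+3$, and (3.2) follows. ∎

### 3.2. *Wave Packets*

For $k\to\infty$, let $s_k$ lie in a small fixed neighborhood of $0$. Let $\Gamma_k$ be the boundary arc of length $k^{-3/4}$ centered at $s_k$, and put $t=k\operatorname{dist}(\cdot,\Gamma_k)$. In (2.4) we now integrate over a fixed, slightly larger neighborhood of $\mathbf x_0$.

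**LEMMA 3.3.** *Assume that, for some numbers $a_k>0$ and a fixed $M_0$,*

$$|\nabla^2\zeta|+k^2|\nabla\Phi|\lesssim a_k(1+t)^{M_0}\qquad\text{in }\Omega.\tag{3.3}$$

*For each $\varepsilon>0$ and all large $k$ there is a function $v$ as in Section 2.2, with $\mathfrak m_v$ supported in $[k,(1+\varepsilon)k]$, such that*

$$\|(1+t)^M\nabla^iv\|\le C_{M,i}\,k^{i-1/2}\quad\text{for all }M,i,\tag{3.4}$$

*and $H_0(v)\ge-Ca_kk^{-15/4}$. The constants do not depend on $k$.*

*Proof.* Fix $F_0\neq 0$ with Fourier transform in $C_c^\infty(1,1+\varepsilon)$. Consider the functions $\operatorname{Re}F_0(k(s+iy-s'))$, where $s'\in\Gamma_k$ runs over a grid of mesh $C/k$. For large fixed $C$ their Gram matrix is diagonally dominant. They therefore span a space of dimension at least $ck^{1/4}$, and by Schur's test its normalized elements satisfy (3.4).

Let $z_0=\chi\cdot(\psi_v,\theta_v)$, where the fixed cutoff $\chi$ equals one near the arcs $\Gamma_k$ and vanishes near $\Gamma_D$. By (1.6), the following bounds hold in $L^2$ with any weight $(1+t)^M$:

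$$\begin{gathered}\nabla\psi_0=O(k^{-3/2}),\qquad\theta_0=O(k^{1/2}),\\ \Delta^2\psi_0+\partial_1\theta_0=O(k^{1/2}),\qquad-\Delta\theta_0+\hat{\mathbf u}\cdot\nabla\theta_0=O(k^{3/2}).\end{gathered}\tag{3.5}$$

We shall correct $z_0$ to an element of $\mathcal K$. The correction must decay quickly, because $a_k$ may be a high negative power of $k$.

Put $M=M_0+1$, $\omega=1/(4M_0+16)$, and $\ell=k^{\omega-1}$. Let $\varrho$ be a smooth function comparable to $\ell+\operatorname{dist}(\cdot,\Gamma_k)$, with $|\nabla^i\varrho|\lesssim\varrho^{1-i}$. On $H_0^2\times H^1_0$ define

$$[z]=\sum_{i\le2}\|\varrho^{M+i-2}\nabla^i\psi\|+\sum_{i\le1}\|\varrho^{M+i+1}\nabla^i\theta\|.$$

Cover $\Omega$, with bounded overlap, by squares of side comparable to $\varepsilon_0\varrho$. The number of squares is at most

$$C\varepsilon_0^{-2}\int_\Omega\varrho^{-2}\lesssim\varepsilon_0^{-2}(k^{1/4-\omega}+\log k).$$

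Suppose that $\psi$, $\nabla\psi$, and $\theta$, extended by zero, have mean zero on every square. By Poincaré's inequality, the three lower-order terms of $[z]$ are then at most $C\varepsilon_0[z]$. Integrate by parts, writing $\mathbf u\cdot\nabla\hat T=\operatorname{div}(\hat T\mathbf u)$ and using the boundedness of $\hat{\mathbf u}$ and $\hat T$. For a small fixed $\varepsilon_0$ this gives

$$\langle Lz,(\varrho^{2M}\psi,\varrho^{2M+4}\theta)\rangle\ge\|\varrho^M\nabla^2\psi\|^2+\|\varrho^{M+2}\nabla\theta\|^2-C\varepsilon_0[z]^2\ge c[z]^2.\tag{3.6}$$

The operator $L:H^2_0\times H^1_0\to H^{-2}\times H^{-1}$ is Fredholm. After imposing a bounded number of linear conditions on $v$, we can solve $Lz_1=-Lz_0$ with $z_1$ linear in $v$. We also impose the mean-zero conditions on $z_1$. There are $o(k^{1/4})$ conditions in all, so the dimension of the remaining space tends to infinity.

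The sum $z_0+z_1$ lies in $\mathcal K$, and its temperature is in $H^2$. Since the negative index is finite, $H(z_0+z_1)\ge0$ for some normalized $v$.

From (3.5), (3.6), and $\varrho\lesssim\ell(1+t)$ we obtain

$$[z_1]\lesssim\ell^M(\ell^2k^{1/2}+\ell^3k^{3/2}+k^{-3/2})\lesssim\ell^Mk^{3\omega-3/2}.$$

Because $1+t\lesssim k^\omega\varrho/\ell$, it follows that

$$\|(1+t)^{M_0}\nabla\psi_1\|\lesssim k^{-3/2-3/4},\qquad\|(1+t)^{M_0}\theta_1\|\lesssim k^{1/2-3/4}.$$

By (3.3), $H(z_0+z_1)=H(z_0)+O(a_kk^{-15/4})$. Finally, $|\zeta|\lesssim a_kk^{-2}(1+t)^{M_0+2}$ near $\mathbf x_0$, so (1.6) gives $H(z_0)=H_0(v)+O(a_kk^{-4})$. ∎

As a first application, keep $s_k=s_*\ne0$ fixed and take $a_k=1$. Near $\mathbf x_0$,

$$\zeta=\zeta_2(s)y^2+O(y^3),\quad\zeta_s=O(y^2),\quad\Phi_y=-n_1\zeta_2y^2+O(y^3),\quad\Phi_s=O(y^3).$$

Lemma 2.2 gives

$$H_0(v)=6(n_1n_2\zeta_2)(s_*)\int k'^{-3}d\mathfrak m_v(k')+o(k^{-3}).$$

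Hence $n_1\zeta_2\ge0$, that is,

$$s\,\varpi(s,0)\le0\qquad\text{for small }|s|.\tag{3.7}$$

### 3.3. *Unique Continuation*

The next proof combines Carleman's method [7] with the use of a boundary sign condition, an idea found for harmonic functions in the work of Baouendi and Rothschild [4].

**LEMMA 3.4.** *If $\zeta$ and $\Phi$ vanish to infinite order at $\mathbf x_0$, then they vanish in $\Omega$.*

*Proof.* Let $Z=x_1+ix_2=Z(w)$ flatten the boundary conformally, with $Z(0)=\mathbf x_0$. In this proof only, $w=s+iy$ denotes the conformal coordinate. We have $\partial_{\bar w}\partial_Z^2\zeta=b\,\partial_w\varpi$, where $b=\overline{Z'}/(4Z')$. Put

$$U=\big(\partial_Z^2\zeta-(\bar w-w)b\,\partial_w\varpi,\ \partial_{\bar Z}\zeta,\ \partial_Z\Phi\big),\qquad\mathcal M=y|\nabla\varpi|+|U|.$$

The quantities $|e(\boldsymbol\xi)|$ and $|\partial_Z^2\zeta|$ are comparable. Therefore (2.2) and (3.1) give

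$$|\Delta\varpi|+|\partial_{\bar w}U|\le V\mathcal M,\qquad V=C(1+|\nabla\hat T|)\in L^3 .$$

On $y=0$ we have $|U|\lesssim|\varpi|$.

Let $\chi\ge0$ be a cutoff equal to one for $|w|\le r_0$ and supported in $|w|<2r_0$. For even $n\ge 2$, put

$$I=\iint|w|^{-n}\big(|\Delta(\chi\varpi)|+|\partial_{\bar w}(\chi U)|\big)<\infty .$$

Apply Green's formula to $\chi\varpi$ and $\operatorname{Im}w^{-n}$. By (3.7) the boundary integrand has one sign, so

$$n\int\chi|\varpi(s,0)|\,|s|^{-n-1}ds\le I.\tag{3.8}$$

Next apply the Cauchy–Pompeiu formula to $w^{-n}\chi U$. Apply its Schwarz version to $w^{-n}\partial_w(\chi\varpi)$, whose real part on the axis is $\frac12s^{-n}\partial_s(\chi\varpi)$. After an integration by parts, the boundary term in the latter formula is at most

$$C\int\chi|\varpi(s',0)|\Big(\frac{n|s'|^{-n-1}}{|w-s'|}+\frac{|s'|^{-n}}{|w-s'|^2}\Big)ds'.$$

Since $y\le|w-s'|$, these formulas and (3.8) yield

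$$|w|^{-n}\mathcal M(w)\le\int\frac{d\mathfrak n(w')}{|w-w'|}\qquad(|w|<r_0).$$

Here $\mathfrak n$ is a positive measure of mass at most $CI$, with $C$ independent of $n$ and of small $r_0$. By Hölder's inequality,

$$\iint_{|w|<r_0}|w|^{-n}V\mathcal M\le Cr_0^{1/3}I\le Cr_0^{1/3}\iint_{|w|<r_0}|w|^{-n}V\mathcal M+C(r_0)r_0^{-n}.$$

Fix $r_0$ small, absorb the first term, and let $n\to\infty$. We find that $\mathcal M=0$ near $\mathbf x_0$.

In $\Omega$, the vector $U'=(\partial_Z\varpi,\partial_Z^2\zeta,\partial_{\bar Z}\zeta,\partial_Z\Phi)$ satisfies $|\partial_{\bar Z}U'|\le V'|U'|$ with $V'\in L^3$. The same argument, now without boundary terms, propagates its vanishing through $\Omega$. ∎

### 3.4. *Completion of the Proof*

*Proof of Theorem 3.1.* By Lemma 3.4, the second alternative of Lemma 3.2 holds. Fix $X\ne0$ and $K>0$. For $\rho\to0$, apply Lemma 3.3 with

$$s_k=\rho X,\qquad k=K\rho^{-2},\qquad a_k=\rho^{\mu-4}.$$

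Since $S\lesssim\rho(1+t)$, hypothesis (3.3) follows from (3.2). The error $a_kk^{-15/4}$ is $O(\rho^{\mu+7/2})$.

We have $|s-s_k|\lesssim\rho^{3/2}(1+t)$. By (3.2) and (3.4), we may therefore replace the coefficients in (2.4) by their leading parts frozen at $s_k$, at a cost $o(\rho^{\mu+3})$. Lemma 2.2 gives

$$H_0(v)=\rho^{\mu+3}\Big(\int\Sigma(X,\rho^2k')\,d\mathfrak m_v(k')+o(1)\Big),$$

where

$$\Sigma(X,K)=\frac{6AX^{\mu-5}}{K^4}\big(\beta_2(\mu-4)-c_0KX^2\big)+\frac{15BX^{\mu-7}}{K^5}\big(\beta_3(\mu-6)-c_0KX^2\big).$$

Letting $\rho\to0$ and then $\varepsilon\to0$, we find that $\Sigma(X,K)\ge0$ for all $X\ne0$ and $K>0$.

If $\mu$ is even, then $\Sigma$ is odd in $X$. It must vanish identically, so $A=B=0$.

Let $\mu$ be odd, and take $X=1$. Letting $K\to\infty$ gives $A\le0$. Since $\Pr>4/5$, we have $\beta_2>\beta_3>0$. If $\mu=5$, then $B=0$, and small $K$ gives $A\ge0$. If $\mu\ge7$, the choice $c_0K=\beta_3(\mu-6)$ removes the second term and again gives $A\ge0$. Thus $A=0$. The second term now changes sign as $K$ varies, unless $B=0$.

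In every case $\zeta^*=0$, contrary to Lemma 3.2. ∎

## 4. AN OPTIMAL SOLUTION WITHOUT LAGRANGE MULTIPLIERS

**THEOREM 4.1.** *Let $\Pr<4/5$, $\delta>0$, and $l_0\in\mathbb N$. There are data $\mathbf f,Q,h,T_d$ of class $C^{l_0}$ and a solution $(\mathbf 0,\hat T,0,\hat g)$ of (1.1)–(1.3) with the following properties.*

(i) *It is isolated among all solutions $(\mathbf u,T,p,g)$ with $g\in L^2(\Gamma_N)$.*

(ii) *It is the unique global minimizer of both $\mathcal J_1$ and $\mathcal J_2$.*

(iii) *It has no Lagrange multipliers for either functional.*

When $\hat{\mathbf u}=\mathbf 0$, the pair $(\zeta,\Phi)=(-\Delta W,\partial_1W)$ solves (2.2) provided

$$\Delta^3W=\{\hat T,\partial_1W\}\ \text{ in }\Omega,\qquad W=O(y^5)\ \text{ at }\partial\Omega.\tag{4.1}$$

For any $W$, write $H_W$ for the form (2.3) built from this pair. We shall solve (4.1) in such a way that $H_W$ is positive definite on $\mathcal K$. Positivity at high frequencies comes from $\beta_3<0$. Positivity on the remaining modes comes from rapid oscillations of $\hat T$ in the interior.

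### 4.1. *The Multiplier Near the Boundary*

For small $|\varepsilon|$, the Cauchy–Kovalevskaya theorem gives a solution of

$$\Delta^3W^\varepsilon=\varepsilon\{x_2,\partial_1W^\varepsilon\},\qquad W^\varepsilon=-n_1(s)y^5+O(y^6)$$

in a fixed collar $y<5d$. It is analytic in $\varepsilon$, and $W^\varepsilon-W^0=O(\varepsilon y^9)$. The equation shows that the coefficient of $y^6$ in $W^0$ is $O(|n_1|)$. With $c(s)$ the curvature, we therefore have

$$\begin{gathered}\partial_1W^0=y^4\big(-5n_1^2+c\,n_2^2y+O(|n_1|y+y^2)\big),\\ W^0=c_0sy^5+O(r^7)\quad\text{at }\mathbf x_0.\end{gathered}\tag{4.2}$$

For small $d$, the function $\partial_1W^0$ has no critical point with $0<y<5d$. This is clear away from the two zeros of $n_1$. Near them, the vanishing of the $s$-derivative forces $n_1=O(y)$, and then the $y$-derivative is $y^4(5c+O(y))$.

Extend $W^0$ from $\{y\le4d\}$ to a function $W\in C^\infty(\overline\Omega)$, and put $\Phi=\partial_1W$. We require that $W=x_1x_2$ near $\overline{B_1}$ and $W=e^{x_1}\cos x_2$ near $\overline{B_2}$, where $\overline{B_1},\overline{B_2}\subset\{y>4d\}$ are disjoint closed discs.

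We may also assume that $\Phi$ has finitely many critical points in $\Omega$, and that $\Delta^3W=0$ near them. To arrange this, first add a small combination of $x_1^2$ and $x_1x_2$, cut off outside a neighborhood of the critical set. By Sard's theorem the critical points can be made nondegenerate. Then replace $W$, very near each of them, by its Taylor polynomial of degree five. This change is small in $C^3$ and creates no new critical point.

Remove from $\{y>3d\}$ the disc $\overline{B_2}$ and small closed discs about the critical points, and call the result $O$. It is connected and contains $B_1$. Moreover, $\nabla\Phi\ne0$ in $O$, and $\Delta^3W\in C_c^\infty(O)$. Integration by parts gives

$$\int_\Omega\Delta^3W=120\oint n_1=0,\qquad\int_\Omega\partial_1W\,\Delta^3W=-\frac12\int_\Omega\partial_1|\nabla\Delta W|^2=0.\tag{4.3}$$

These identities depend only on the Cauchy data of $W$.

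Let $\mathcal Z=\{z\in H_0^2\times H^1_D:\Delta^2\psi+\partial_1\theta=0\}$. For $z\in\mathcal Z$ put $b=\theta|_{\partial\Omega}$ and

$$|z|=\|b\|_{-7/2}+\|\Delta\theta\|_{H^{-1}},$$

where $\|\cdot\|_a$ is the norm of $H^a(\partial\Omega)$. Decompose $z=z^b+z^0$ in $\mathcal Z$, with $\theta^b$ harmonic and $\theta^0\in H^1_0$. Then $\|\psi^0\|_{H^4}+\|\theta^0\|_{H^1}\lesssim\|\Delta\theta\|_{H^{-1}}$.

We use three facts from the calculus of Boutet de Monvel [6, 10].

- The maps $b\mapsto\theta^b$ and $b\mapsto\psi^b$ are Poisson operators.
- Multiplication by $y$ lowers the order of a Poisson operator by one.
- For Poisson operators $K_1,K_2$, the product $K_1^*K_2$ is a classical pseudodifferential operator on $\partial\Omega$. Its principal symbol is obtained from the half-plane problem with frozen coefficients.

In particular,

$$\begin{gathered}\|\psi^b\|+\|y\mathbf u^b\|+\|y^3\mathbf u^b\|_{H^1}+\|y^3\theta^b\|\lesssim\|b\|_{-7/2},\\ \|\mathbf u^b\|\lesssim\|b\|_{-5/2},\qquad\|\theta^b\|+\|\mathbf u^b\|_{H^2}\lesssim\|b\|_{-1/2}.\end{gathered}\tag{4.4}$$

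Also, $|z|$ controls $z$ in $H^4_{\rm loc}\times H^1_{\rm loc}$.

**LEMMA 4.2.** *There are $c,C>0$ such that, for all $z\in\mathcal Z$,*

$$H_W(z)\ge c\|b\|_{-7/2}^2-C\big(\|b\|_{-4}^2+\|\Delta\theta\|_{H^{-1}}^2\big).$$

*Proof.* We have $\nabla\Phi=O(y^3)$ and $\nabla\boldsymbol\xi=O(y)$. By (4.4), the terms involving $z^0$ can be absorbed by Young's inequality. It remains to treat $H_W(z^b)=\langle\mathcal Pb,b\rangle$, where $\mathcal P$ is a real symmetric operator of order $-6$.

The principal symbol of a real symmetric operator is real and even. Applying this twice, with $\Lambda=(1-\partial_s^2)^{1/2}$, we obtain smooth real functions $\pi_0,\pi_1$ such that

$$\mathcal P=\Lambda^{-3}\pi_0\Lambda^{-3}+\Lambda^{-7/2}\pi_1\Lambda^{-7/2}+(\text{order }-8).$$

At frequency $k$, the trace of $\theta_v$ has $8k$ times the amplitude of the trace of $v$. Since $\zeta=20n_1y^3+O(y^4)$, Lemma 2.2 gives

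$$\pi_0=\tfrac{75}{16}\,n_1^2n_2 .$$

To find $\pi_1(0)$, use the boundary data $b_*(ks)$, cut off near $s=0$. Here $b_*$ is a fixed Schwartz function with compact spectrum not containing $0$. Since $\pi_0=O(s^2)$,

$$k^8\langle\mathcal Pb,b\rangle\to\pi_1(0)\,\big\||D|^{-7/2}b_*\big\|^2 .$$

On the other hand, the rescaled Poisson extensions converge to those of the half-plane, in $L^2$ with every polynomial weight. By (4.2), the same limit is therefore the half-plane form for $W=c_0sy^5$. For this function $\zeta=-20c_0sy^3$ and $\Phi=c_0y^5$. Lemma 2.2, with $n_1=0$ and $\zeta_3'=-20c_0$, gives

$$\pi_1(0)=-\tfrac{75}{16}\,c_0\beta_3>0 .$$

This is the only use of the hypothesis $\Pr<4/5$.

The rest is an elementary case of Melin's inequality [15]. Near $\overline{\Gamma_N}$, which contains the support of $b$, we have $\pi_0=\varphi^2$, where $\varphi$ is smooth and vanishes only at $s=0$. Choose $M$ so that $M\varphi^2+\pi_1>0$ there. Interpolation and commutation give

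$$\|\varphi\Lambda^{-3}b\|^2\ge M\|\varphi\Lambda^{-7/2}b\|^2-C_M\|b\|_{-4}^2 .$$

The lemma follows by pseudolocality. ∎

We shall twice use a theorem of Protter [18]. It says that a smooth solution of $|\Delta^3\psi|\le C\sum_{|\gamma|\le4}|\partial^\gamma\psi|$ in a connected open set is zero if it vanishes on a nonempty open subset.

**LEMMA 4.3.** *Let $\mathcal A$ be a differential operator of order at most three, with coefficients in $C_c^\infty(O)$ and $\mathcal A1=0$. Let $B\subset O$ be a disc, and let $C_0>0$. There are $M,c>0$ such that, on $\mathcal Z$,*

$$H_W(z)-C_0\|\mathbf u\|^2_{L^2(O)}+M\|\mathbf u\|^2_{L^2(B)}+M\|\Delta\theta+\mathcal A\psi\|_{H^{-1}}^2\ge c|z|^2 .$$

*Proof.* Otherwise there are $z_j$ with $|z_j|=1$ for which the left side, with $M=j$, is at most $1/j$. By Lemma 4.2, both quantities multiplied by $M$ tend to zero. Pass to a subsequence along which $b_j$ converges weakly in $H^{-7/2}$ and $\theta_j^0$ converges weakly in $H_0^1$.

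The limit satisfies $\Delta^3\psi=\partial_1\mathcal A\psi$, and $\psi$ is constant on $B$. By Protter's theorem it is constant in $\Omega$. Hence $\mathbf u_j\to0$ in $L^2(O)$ and $\Delta\theta_j\to0$ in $H^{-1}$.

The limit $\theta$ is harmonic and satisfies $\partial_1\theta=0$, so it is an affine function of $x_2$. It vanishes on $\Gamma_D$ and is therefore zero. Thus $\|b_j\|_{-4}\to0$ while $\|b_j\|_{-7/2}\to1$. This contradicts Lemma 4.2. ∎

### 4.2. *An Effective Operator*

Let $\mathsf K=\{(1,0),(0,1),(1,\pm2),(2,\pm1)\}$, and define the matrix $m(\eta)=\eta_1\eta^\perp\eta^T/|\eta|^6$. For $k\in\mathsf K$ put

$$\mathcal A_k[\rho]\varphi=\frac12\operatorname{div}\sum_{i=1}^2\partial_im(k)\Big(\rho\,\partial_i+\frac12\partial_i\rho\Big)\nabla^\perp\varphi .$$

This operator annihilates constants. It is skew-adjoint, because $\nabla\varphi\cdot\eta^\perp=-\nabla^\perp\varphi\cdot\eta$, the matrix $\eta\eta^T$ is symmetric, and $\rho\partial_i+\frac12\partial_i\rho$ is skew-adjoint. Its principal part is $-\frac12\rho|k|^{-8}p_k(\partial)$, where

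$$p_k(\eta)=(k\cdot\eta^\perp)^2\big(|k|^2\eta_1-6k_1\,k\cdot\eta\big).$$

Explicitly, $p_{(1,0)}=-5\eta_1\eta_2^2$, $p_{(0,1)}=\eta_1^3$, and

$$\begin{aligned}p_{(1,\pm2)}&=-4\eta_1^3+47\eta_1\eta_2^2\mp(44\eta_1^2\eta_2+12\eta_2^3),\\ p_{(2,\pm1)}&=-19\eta_1^3-28\eta_1\eta_2^2\pm(64\eta_1^2\eta_2-48\eta_2^3).\end{aligned}$$

These six polynomials span the cubic forms. Their sum with the positive weights $38/5,46,1,1,1,1$ is zero. Let $w_k$ be these weights multiplied by $|k|^8$.

**LEMMA 4.4.** *There are $\mu,a_k\in C_c^\infty(O)$ and $M,c>0$ such that*

$$\mathcal A=\{\mu,\cdot\}+\sum_k\mathcal A_k[a_k^2],\qquad G(\mathbf u)=\frac\lambda2\sum_k\int a_k^2\,\frac{k_1(k^\perp\cdot\nabla\Phi)}{|k|^8}\,(\mathbf u\cdot k)^2$$

*satisfy $\mathcal A\Phi=\Delta^3W$ and*

$$H_W(z)+G(\mathbf u)+M\|\Delta\theta+\mathcal A\psi\|^2_{H^{-1}}\ge c|z|^2\qquad\forall z\in\mathcal Z.\tag{4.5}$$

*Proof.* Let $\mathfrak A$ be the space of operators $\{\mu,\cdot\}+\sum\mathcal A_k[\rho_k]$ with $\mu,\rho_k\in C_c^\infty(O)$.

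First, $\mathfrak A$ contains every real skew-adjoint operator of order at most three that annihilates constants and has smooth coefficients compactly supported in a topological disc in $O$. Indeed, we can match its principal part by choosing the $\rho_k$. By skew-adjointness the remainder has order one. It is thus a divergence-free vector field supported in the disc, and has the form $\{\mu,\cdot\}$.

By the same reasoning and a partition of unity, for every $\rho\in C_c^\infty(O)$,

$$\sum_kw_k\mathcal A_k[\rho]=\{\mu_\rho,\cdot\}\quad\text{for some }\mu_\rho\in C_c^\infty(O).\tag{4.6}$$

Next, every $F\in C_c^\infty(O)$ with $\int F=\int F\Phi=0$ belongs to $\mathfrak A\Phi$. Suppose first that $F$ is supported in a rectangle of local coordinates $(\varsigma,\Phi)$ with $\{\varsigma,\Phi\}=1$. The two moment conditions allow us to write

$$F=\partial_\varsigma\mu+\omega(\varsigma)\,q''(\Phi)$$

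with $\mu,\omega,q$ compactly supported. The operator $\{\mu,\cdot\}+\omega\,\partial_\Phi(2q\partial_\Phi+q')\partial_\Phi$ lies in $\mathfrak A$ and maps $\Phi$ to $F$.

For general $F$, use a partition of unity and move the two moments of each piece along a chain of overlapping rectangles to one fixed rectangle. This is possible because $O$ is connected and $1,\Phi$ are linearly independent on each overlap.

By (4.3), there is therefore an $\mathcal A\in\mathfrak A$, with coefficients $\rho_k$, such that $\mathcal A\Phi=\Delta^3W$. Choose $\chi_2\in C_c^\infty(B_1)$ equal to one on a disc $B$. Choose $\chi_1\in C_c^\infty(O)$ equal to one on the supports of $\chi_2$ and of all $\rho_k$. For a fixed large $M_1$ and any $M_2>0$, put

$$a_k=\chi_1\big(\rho_k+w_k(M_1+M_2\chi_2^2)\big)^{1/2}.$$

By (4.6), the same operator $\mathcal A$ has the required form with these $a_k$, after a change of $\mu$.

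On $B_1$ we have $k^\perp\cdot\nabla\Phi=k_1$. Hence

$$G(\mathbf u)\ge-C_0\|\mathbf u\|^2_{L^2(O)}+c'M_2\|\mathbf u\|^2_{L^2(B)},$$

with $C_0,c'>0$ independent of $M_2$. Apply Lemma 4.3 and take $M_2$ large. ∎

### 4.3. *An Oscillating Temperature*

We now realize $\mathcal A$ by correctors of the kind used in homogenization [5]. For large $N$ put

$$\tau=\mu+N^2\sum_{k\in\mathsf K}a_k\cos(Nk\cdot\mathbf x).$$

Fix $\chi\in C_c^\infty(O)$ equal to one near the supports of $\mu$ and the $a_k$. Fix an even $\beta\in C_c^\infty(\{|\eta|<1/4\})$ equal to one near $0$. Let $E_N$ be the Fourier multiplier $-(1-\beta(\eta/N))|\eta|^{-6}$.

The operator $M_N=-\nabla^\perp\partial_1E_N\operatorname{div}$ has symbol $-i(1-\beta(\eta/N))m(\eta)$ and norm $O(N^{-3})$. Given $\varphi$, put $\mathbf U=\chi\nabla^\perp\varphi$. For large $N$ the equation

$$\mathbf J=\tau(\mathbf U+M_N\mathbf J)\tag{4.7}$$

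has a unique solution in $L^2$. Define

$$\mathcal C_N\varphi=-\chi E_N\operatorname{div}\mathbf J,\qquad\mathcal A_N\varphi=\{\tau,\varphi+\partial_1\mathcal C_N\varphi\}-\Delta^3\mathcal C_N\varphi .\tag{4.8}$$

Both functions are supported in $\operatorname{supp}\chi$.

**LEMMA 4.5.** *For each integer $l\ge0$ and all large $N$,*

$$\|\mathcal A_N\varphi\|_{H^l}\lesssim\|\varphi\|_{H^{l+4}(O)},\qquad\|(\mathcal A_N-\mathcal A)\varphi\|_{H^l}\lesssim N^{-1}\|\varphi\|_{H^{l+5}(O)}.\tag{4.9}$$

*For $|\gamma|\le4$ we have, uniformly in $\mathbf x$,*

$$\partial^\gamma\mathcal C_N\varphi=-N^{-3}\sum_k\frac{a_k\,\mathbf U\cdot k}{|k|^6}\,\partial^\gamma\sin(Nk\cdot\mathbf x)+O\big(N^{|\gamma|-4}\|\varphi\|_{H^4(O)}\big).\tag{4.10}$$

*The set $O$ may be replaced by any fixed neighborhood of $\operatorname{supp}\chi$.*

*Proof.* By (4.7), the bracket in (4.8) equals $-\operatorname{div}\mathbf J$. Thus

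$$\mathcal A_N\varphi=-\chi\,\beta(D/N)\operatorname{div}\mathbf J+[\Delta^3,\chi]E_N\operatorname{div}\mathbf J .$$

Away from the origin, the kernel of $E_N$ and its derivatives are $O(N^{-\infty})$. All terms containing a derivative of $\chi$ are therefore negligible.

Expand $\mathbf J=\sum_{n\ge1}\tau(M_N\tau)^{n-1}\mathbf U$ and write the cosines as exponentials. The $n$th term is a sum of functions $e^{iN\ell\cdot\mathbf x}\mathbf V$ with $\ell\in\mathbb Z^2$. The $H^j$ norms of the amplitudes $\mathbf V$ add up to at most $C_j^nN^{3-n}\|\mathbf U\|_{H^j}$.

For $\ell\ne0$, the support of $\beta$ gives

$$\|\beta(D/N)(e^{iN\ell\cdot\mathbf x}\mathbf V)\|_{H^{l+1}}\lesssim N^{-j}\|\mathbf V\|_{H^{l+1+j}}.$$

Taking $j=2$ and $j=3$ bounds the contribution of these modes as required in (4.9).

Consider $\ell=0$. The term $n=1$ is $\mu\mathbf U$, and the terms with $n\ge4$ are $O(N^{-1})$. Every vector in $\mathsf K$ has odd coordinate sum. So a term with $n=3$ must contain a factor $\mu$, and is $O(N^{-2})$. Up to $O(N^{-3})$, the term $n=2$ is

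$$\frac{N^4}4\sum_ka_k\big[M_N(D+Nk)+M_N(D-Nk)\big](a_k\mathbf U).$$

Since $m$ is odd, $N^4$ times the symbol in brackets is $O(|\eta|)$, and equals $-2i\,\eta\cdot\nabla m(k)+O(|\eta|^2/N)$. Applying $-\operatorname{div}$ to the limit gives $\sum_k\mathcal A_k[a_k^2]\varphi$. This proves (4.9).

The symbol of $\partial^\gamma E_N\operatorname{div}$ is $N^{|\gamma|-5}$ times a bounded Lipschitz function of $\eta/N$. On the part $(\tau-\mu)\mathbf U$ of $\mathbf J$, freeze that function at $\pm k$. The rest of $\mathbf J$ has amplitudes of total $H^2$ norm $O(N)\|\mathbf U\|_{H^2}$. Since $H^2\subset L^\infty$, we obtain (4.10). ∎

### 4.4. *An Exact Abnormal Multiplier*

We remove the remaining error by a compactly supported correction. It is found by duality, in the manner of Corvino's gluing construction [8].

Fix $l\ge l_0+3$. Put $\Omega_d=\{y>d\}$ and $\Omega'=\{d<y<2d\}\cup B_2$. Let the cutoff $\chi_0$ equal one for $y\le2d$ and be supported in $y<3d$. Set

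$$W_\varepsilon=W+\chi_0(W^\varepsilon-W^0),\qquad T_\varepsilon=\varepsilon\chi_0x_2 .$$

**PROPOSITION 4.6.** *For large $N$ and small $|\varepsilon|$ there are $w\in H_0^{l+6}(\Omega_d)$ and $t\in H_0^{l+1}(\Omega')$ such that, with $V=W_\varepsilon+w$, the functions*

$$W_{N,\varepsilon}=V+\mathcal C_N\partial_1V,\qquad T_{N,\varepsilon}=T_\varepsilon+\tau+t$$

*solve (4.1). The pair $(w,t)$ is continuous in $\varepsilon$, and it tends to zero as $N\to\infty$ and $\varepsilon\to0$.*

*Proof.* The supports of $t$ and $T_\varepsilon$ do not meet $\operatorname{supp}\chi$. By (4.8), the residual in (4.1) is therefore

$$\mathcal F_{N,\varepsilon}(w,t)=\Delta^3V-\mathcal A_N\partial_1V-\{T_\varepsilon+t,\partial_1V\}\in H_0^l(\Omega_d).$$

By Lemmas 4.4 and 4.5, these maps converge, in $C^1$ on bounded sets, to a map $\mathcal F$ with $\mathcal F(0)=0$ and

$$\mathcal F'(0)(w,t)=\Delta^3w-\mathcal A\partial_1w-\{t,\Phi\}.$$

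We claim that the range of $\mathcal F'(0)$ is the annihilator of $1$ and $\Phi$.

On $d\le y\le2d$, the vector field $Y=\{\cdot,\Phi\}$ does not vanish. There, every sixth-order derivative is a smooth multiple of $\Delta^3$, plus a fifth-order operator composed with $Y$, plus an operator of order five. Combining this with interior elliptic estimates gives, for $\psi\in H^{-l}(\Omega_d)$,

$$\begin{aligned}\|\nabla^6\psi\|_{H^{-l-6}(\Omega_d)}\lesssim{}&\|\Delta^3\psi-\partial_1\mathcal A\psi\|_{H^{-l-6}(\Omega_d)}\\&+\|Y\psi\|_{H^{-l-1}(\Omega')}+\|\psi\|_{H^{-l-1}(\Omega_d)}.\end{aligned}$$

Nečas' inequality [17] states that $\|\psi\|_{H^j}\lesssim\|\nabla\psi\|_{H^{j-1}}+\|\psi\|_{H^{j-1}}$ on a bounded Lipschitz domain, for every integer $j$. Applying it six times, we may replace the left side by $\|\psi\|_{H^{-l}(\Omega_d)}$. The first two terms on the right measure $\mathcal F'(0)^*\psi$, and the third is compact. Hence the range is closed.

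Let $\mathcal F'(0)^*\psi=0$. Then $\psi$ is smooth, and on a small disc in $B_2$ we have $\psi=F(\Phi)$ and $\Delta^3\psi=0$. Choose the disc so that $\Phi=e^{x_1}\cos x_2$ and $q=e^{2x_1}$ are coordinates on it. From

$$\Delta(q^jF(\Phi))=4jq^j(jF+\Phi F')+q^{j+1}F''$$

we obtain

$$0=\Delta^3\psi=16q(1+\Phi\partial_\Phi)^2F''+q^2R(\Phi)+q^3F^{(6)}$$

for some function $R$. Thus $F''$ is a polynomial annihilated by $(1+\Phi\partial_\Phi)^2$, and so $F''=0$. Both $1$ and $\Phi$ lie in the kernel of $\mathcal F'(0)^*$. By Protter's theorem, $\psi$ is a combination of them throughout $\Omega_d$. This proves the claim.

Choose $e_1,e_2\in C_c^\infty(B_2)$ dual to $1,\Phi$. The map $(w,t,c_1,c_2)\mapsto\mathcal F'(0)(w,t)-c_1e_1-c_2e_2$ has a bounded right inverse. The contraction principle with parameters then gives small solutions of

$$\mathcal F_{N,\varepsilon}(w,t)=c_1e_1+c_2e_2,$$

with the stated dependence on $N$ and $\varepsilon$.

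The left side is the residual in (4.1). By (4.3), applied to $W_{N,\varepsilon}$, and an integration by parts in the bracket, it is orthogonal to $1$ and to $\partial_1W_{N,\varepsilon}$. On $B_2$ the latter function equals $\Phi+\partial_1w$, which is close to $\Phi$. Hence $c_1=c_2=0$. ∎

**PROPOSITION 4.7.** *Let $N$ be large, and take $\hat{\mathbf u}=\mathbf 0$ and $\hat T=T_{N,0}$. There is $c_N>0$ such that $H_{W_{N,0}}(z)\ge c_N|z|^2$ for all $z\in\mathcal K$.*

*Proof.* Given $z\in\mathcal K$, put

$$\mathcal C=-\chi E_N\operatorname{div}(\tau\mathbf u),\qquad z^\flat=(\psi-\partial_1\mathcal C,\ \theta+\Delta^2\mathcal C).$$

Then $z^\flat\in\mathcal Z$. Uniqueness in (4.7) gives $\mathcal C=\mathcal C_N\psi^\flat$, and (4.8) gives

$$\Delta\theta^\flat=-\mathcal A_N\psi^\flat-\{t,\psi^\flat\}.$$

Normalize $|z^\flat|=1$. All bounds below are uniform in $z$ and $N$.

The function $\psi^\flat$ is bounded in $H^4_{\rm loc}(\Omega)$, so $\mathcal A_N\psi^\flat$ is bounded in $L^2$. Hence $z^\flat$ is bounded in $H^5_{\rm loc}(O)\times H^2_{\rm loc}(O)$. By (4.9) and the smallness of $t$,

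$$\|\Delta\theta^\flat+\mathcal A\psi^\flat\|_{H^{-1}}=o(1).\tag{4.11}$$

Let primes denote the contributions of the correctors $\mathcal C_N\psi^\flat$ and $\mathcal C_N\partial_1V$ to the factors in (2.3). Put $\Phi^\flat=\partial_1V$, $\mathbf U=\nabla^\perp\Phi^\flat$, and $S_k=a_k\sin(Nk\cdot\mathbf x)$. By (4.10),

$$\theta'=N\sum_k\frac{\mathbf u^\flat\cdot k}{|k|^2}S_k+O(1),\qquad\mathbf u'=\frac1N\sum_k\frac{k_1(\mathbf u^\flat\cdot k)}{|k|^6}k^\perp S_k+O(N^{-2}),$$

$$\partial_i\boldsymbol\xi'=N\sum_k\frac{k_i(\mathbf U\cdot k)}{|k|^4}k^\perp S_k+O(1),\qquad\nabla\Phi'=\frac1N\sum_k\frac{k_1(\mathbf U\cdot k)}{|k|^6}k\,S_k+O(N^{-2}).$$

Expand (2.3). Terms with exactly one primed factor are $O(N^{-1})$; when that factor is $\theta'$ or $\nabla\boldsymbol\xi'$, integrate by parts twice to see this. Terms with three primed factors are also $O(N^{-1})$. Among terms with two, only those containing $\theta'$ or $\nabla\boldsymbol\xi'$ can survive.

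In $\theta'(\mathbf u'\cdot\nabla\Phi^\flat+\mathbf u^\flat\cdot\nabla\Phi')$ the leading parts cancel, because $\mathbf U\cdot k=-k^\perp\cdot\nabla\Phi^\flat$. In the inertial term, $S_kS_{k'}$ averages to $a_k^2/2$ if $k=k'$, and to zero otherwise. Thus $\mathbf u^\flat\cdot(\mathbf u'\cdot\nabla)\boldsymbol\xi'$ averages to zero, whereas

$$-\lambda\int\mathbf u'\cdot(\mathbf u^\flat\cdot\nabla)\boldsymbol\xi'=G(\mathbf u^\flat)+o(1).$$

Since $V-W$ is supported in $\overline{\Omega_d}$ and tends to zero in $C^4$, we conclude that

$$H_{W_{N,0}}(z)=H_W(z^\flat)+G(\mathbf u^\flat)+o(1).$$

By (4.5) and (4.11), this is at least $c/2$ for large $N$. Finally, $|z|\le C_N|z^\flat|$. ∎

### 4.5. *Isolation and Optimality*

*Proof of Theorem 4.1.* Fix $N$ as in Proposition 4.7. For a small $\varepsilon>0$ set

$$\hat T=T_d=T_{N,\varepsilon},\qquad\mathbf f=-\hat T\mathbf e_2,\qquad Q=-\Delta\hat T,\qquad h=\varepsilon x_2,\qquad\hat g=-\varepsilon n_2 .$$

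These data are of class $C^{l_0}$, and $(\mathbf 0,\hat T,0,\hat g)$ solves the state equations. Below, $L$, $\mathcal K$, and $H$ refer to $\varepsilon=0$.

(i) Let $z=(\psi,\theta)$ correspond to another solution, and put $r=\|\theta\|_{H^1}$. We show that $z=0$ if $r$ and $\varepsilon$ are smaller than a fixed constant. Here $o(1)$ refers to $r+\varepsilon\to0$.

The energy inequality and Stokes regularity give $\|\mathbf u\|_{H^2}\lesssim r$. Moreover,

$$Lz=(\operatorname{curl}\operatorname{div}\mathbf G,\ \operatorname{div}\mathbf F),$$

$$\mathbf G=\lambda\mathbf u\otimes\mathbf u,\qquad\mathbf F=-\theta\mathbf u+\psi\nabla^\perp(T_{N,\varepsilon}-T_{N,0}).$$

There is a $z'\in H_0^2\times H^1_D$ with $Lz'=Lz$, $\|\theta'\|_{H^1}\lesssim r$, and

$$R:=\|\mathbf u'\|_{L^3}+\|\theta'\|_{L^{3/2}}\lesssim\|\mathbf G\|+\|\mathbf F\|_{L^1}.\tag{4.12}$$

To construct it, first solve the Dirichlet problem without the term $\mathbf u\cdot\nabla T_{N,0}$. This solution obeys the stated bounds; the $L^{3/2}$ bound follows by duality from $W^{2,3}\subset C^1$. The remaining error lies in the range of $L$, and its $L^2$ norm is bounded by the right side of (4.12). Since $L:H^2_0\times H^1_D\to H^{-2}\times H^{-1}$ has closed range, the error has a preimage of comparable norm.

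Put $z^*=z-z'\in\mathcal K$ and $a=|z^*|$. Then $a+\|b^*\|_{1/2}\lesssim r$. By (4.4) and interpolation between $H^{-7/2}$ and $H^{1/2}$,

$$\|\theta^*\|+\|\mathbf u^*\|_{L^\infty}\lesssim a^{1/4}r^{3/4},\qquad\|\mathbf u^*\|\lesssim a^{3/4}r^{1/4},\qquad\|\psi^*\|\lesssim a .$$

Write $\theta\mathbf u=\theta^*\mathbf u^*+\theta^*\mathbf u'+\theta'\mathbf u$, and split $\mathbf u\otimes\mathbf u$ in the same way. Then (4.12) gives $R\le o(1)(a+R)$, and hence $R\le o(1)a$.

Near the boundary, $\nabla\Phi=O(y^3)$ and $\nabla\boldsymbol\xi=O(y)$. By (4.4),

$$|H(z)-H(z^*)|\lesssim aR+R^2.$$

The difference $W_{N,\varepsilon}-W_{N,0}$ tends to zero in $C^4$, and near the boundary it is $\varepsilon y^9$ times a uniformly smooth function. Hence

$$|H_{W_{N,\varepsilon}}(z)-H(z)|\le o(1)(a+R)^2.$$

As noted after (2.3), $H_{W_{N,\varepsilon}}(z)=0$. Proposition 4.7 now yields $0\ge(c_N-o(1))a^2$. Thus $a=R=0$, so $z=0$. Consequently $p=0$ and $g=\hat g$.

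(ii) At our solution, both functionals equal $\frac\delta2\|\hat g\|^2=O(\varepsilon^2)$. Consider a solution whose cost is no larger. Then $\|g\|=O(\varepsilon)$ and $\|\nabla\mathbf u\|=O(\varepsilon)$; for $\mathcal J_2$, the second bound follows from $\|\nabla\mathbf u\|\lesssim\|\theta\|$. The identity

$$\|\nabla\theta\|^2=-\int_\Omega\theta\,\mathbf u\cdot\nabla\hat T+\int_{\Gamma_N}(g-\hat g)\theta$$

gives $r=O(\varepsilon)$. For small $\varepsilon$, part (i) shows that the two solutions coincide.

(iii) Suppose that $(\boldsymbol\xi,\Phi,\sigma)$ solves (1.5). The trace of $\Phi$ then vanishes on $\Gamma_D$ and is a nonzero constant multiple of $n_2$ on $\Gamma_N$. Since $n_2>0$ on $\overline{\Gamma_N}$, this trace jumps at the ends of the arc. It therefore does not belong to $H^{1/2}(\partial\Omega)$ (see [9]), contrary to $\Phi\in H^1(\Omega)$. ∎
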